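# Entropy and the Intersection of Two Polymatroids

Claude

*Autonomous unpublished manuscript*

## I

The intersection theorem of Edmonds [7] can be read as a statement about random rounding: a point $x$ common to two integral polymatroids is the mean of a random integer point common to them. The theorem does not say how random that integer point can be.

We show that its distribution can be taken within an explicit relative entropy of independent rounding. The bound is a sum of two terms, one for each polymatroid, and a polymatroid is charged less the more room it leaves above $x$. A second bound of the same kind, for rounding with a fixed integer total, is attained with equality.

It follows that the classical lower bounds for permanents of doubly stochastic matrices, and for matchings of each size in regular bipartite graphs, extend with the same constants to pairs of arbitrary matroids under the corresponding hypotheses.

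(1) Let $E$ be a finite non-empty set, and write $x(A)=\sum_{j\in A}x_j$. An *integral polymatroid* is a polyhedron
$$P=\{x\ge 0: x(A)\le f(A)\text{ for every }A\subseteq E\},$$
where $f$ is integer-valued, non-decreasing and submodular, and $f(\emptyset)=0$. Where $f$ is the rank function $r$ of a matroid $M$, we write $P(M)$ for it, and $B(M)$ for its face $x(E)=r(E)$. Every member of $P(M)$ lies below a member of $B(M)$. Sets are identified with their incidence vectors.

The theorem which we strengthen, and which we also use, is the following.

(2) **Theorem** (Edmonds [7, (35)]). *The intersection of two integral polymatroids is the convex hull of its integer points.*

(3) For probability distributions $\mu$ and $\nu$, the *entropy* of $\mu$ is $-\sum_a\mu(a)\log\mu(a)$, and the *relative entropy* is $D(\mu\|\nu)=\sum_a\mu(a)\log(\mu(a)/\nu(a))$. Relative entropy does not increase when the same map is applied to both distributions. If $\mu$ is supported on $S$, then $\nu(S)\ge e^{-D(\mu\|\nu)}$. We put $0\log 0=0$, $0^0=1$, $w^a=\prod w_j^{a_j}$, and $a!=\prod a_j!$.

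(4) For vectors $0\le x\le y$, let
$$m(x,y)=\sum_{j\in E}(y_j-x_j)\log\frac{y_j}{y_j-x_j},$$
a term being $0$ when $x_j=y_j$. This is our measure of the room between $x$ and $y$.

Where $y_j>0$, the $j$-th term is $y_j\varphi(x_j/y_j)$, with the strictly concave function $\varphi(\theta)=-(1-\theta)\log(1-\theta)$. Thus $m$ is continuous and homogeneous of degree one, and it is concave and non-decreasing in $y$. It equals $0$ at $y=x$, and tends to $x(E)$ as every $y_j\to\infty$.

## II

(5) **Theorem.** *Let $P_1$ and $P_2$ be integral polymatroids, and let $u$ be a positive integer vector. For $p=1,2$, let $0\le x\le y^p\le u$ and $y^p\in P_p$. Let $\beta$ be the distribution whose coordinates are independent, the $j$-th being binomial with $u_j$ trials and mean $x_j$. Then there is a distribution $\mu$ on the integer points of $P_1\cap P_2$, with mean $x$, such that*
$$D(\mu\|\beta)\le\sum_{p=1,2}\big[m(x,u)-m(x,y^p)\big].$$

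Any $x\in P_1\cap P_2$ is admissible, with $y^1=y^2=x$ and $u$ large. Dropping the inequality from (5) therefore leaves (2).

For matroids, with every $u_j=1$, the theorem takes the following form.

(6) **Theorem.** *Let $M_1$ and $M_2$ be matroids on $E$, and let $0\le x\le y^p\in P(M_p)$ for $p=1,2$. Then $x$ is the mean of a distribution on the common independent sets whose entropy is at least*
$$\Phi(x)+m(x,y^1)+m(x,y^2),\qquad\text{where }\ \Phi(x)=\sum_{j\in E}\big[-x_j\log x_j+(1-x_j)\log(1-x_j)\big].$$

(7) **Theorem.** Corollary to (5). *Let $P_1$ and $P_2$ be integral polymatroids, let $0<\theta\le1$, and let $x\in\theta(P_1\cap P_2)$. Then $x$ is the mean of a distribution on the integer points of $P_1\cap P_2$ whose relative entropy, with respect to independent Poisson coordinates of means $x_j$, is at most*
$$2x(E)\Big[1+\frac{1-\theta}{\theta}\log(1-\theta)\Big]\le 2\theta\,x(E).$$

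(8) **Theorem.** *Let $M_1$ and $M_2$ be matroids of rank $s\ge1$ on $E$, and suppose that, for each of them, $E$ can be partitioned into $k$ bases. Let $t$ be an integer, $0\le t\le s$, and let $\theta=t/s$. Then the number of common independent sets of cardinality $t$ is at least*
$$\binom{s}{t}^2\Big(1-\frac{\theta}{k}\Big)^{ks-t}(k\theta)^t .$$
*For every $k$, $s$, and $t$, there is such a pair of matroids for which the number is at most $ks+1$ times this bound.*

In particular there are at least $\big((k-1)^{k-1}/k^{k-2}\big)^s$ common bases. For example, let a graph be the union of three edge-disjoint spanning trees of $s$ edges each, and let its edges be colored with each color used three times. Then at least $(4/3)^s$ of its spanning trees repeat no color.

(9) Let $\gamma_n=n!/n^n$. Where $0\le x\le y$, and $t=x(E)$ and $s=y(E)$ are integers, let
$$\kappa(x,y)=\log(\gamma_{s-t}/\gamma_s)-m(x,y).$$

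(10) **Theorem.** *Let $P_1$ and $P_2$ be integral polymatroids, and let $0\le x\le y^p\in P_p$ for $p=1,2$. Suppose that $t=x(E)$, $y^1(E)$, and $y^2(E)$ are positive integers. Let $\nu$ be the distribution of the vector of multiplicities in $t$ independent draws from $x/t$. Then there is a distribution $\mu$ on the integer points of $P_1\cap P_2$ of sum $t$, with mean $x$, such that*
$$D(\mu\|\nu)\le\kappa(x,y^1)+\kappa(x,y^2).$$

For a probability vector $\pi$ we have $\kappa(t\pi,s\pi)=\log\big((s-t)!\,s^t/s!\big)$. Thus (10) and (3) imply:

(11) **Theorem.** *Let $P_1$ and $P_2$ be integral polymatroids, and let $\pi$ be a probability vector. Let $t$, $s_1$, $s_2$ be positive integers such that $t\le s_p$ and $s_p\pi\in P_p$ for $p=1,2$. Then the vector of multiplicities in $t$ independent draws from $\pi$ lies in $P_1\cap P_2$ with probability at least*
$$\frac{s_1!}{(s_1-t)!\,s_1^{\,t}}\cdot\frac{s_2!}{(s_2-t)!\,s_2^{\,t}}.$$

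Equality holds, for every $t$, $s_1$, and $s_2$, when $\pi$ is uniform on the cells of an $s_1\times s_2$ board, $P_1$ allows one cell in each row, and $P_2$ allows one cell in each column.

(12) The prototypes of these theorems concern two partition matroids, that is, bipartite graphs. For these, (6) is the Bethe bound of Gurvits [15] and Lelarge [17]. Theorem (8) is Schrijver's theorem [21] when $t=s$. For general $t$ it is the lower matching conjecture of Friedland, Krop, and Markström [12], proved by Csikvári [6]. Theorem (11) is the van der Waerden inequality of Egorychev [8] and Falikman [9] when $t=s_1=s_2$, and Friedland's theorem [10] on sums of subpermanents when $s_1=s_2$.

Anari and Oveis Gharan [1] extend Schrijver's inequality to real stable polynomials, which account for a restricted class of matroids. (See also Straszak and Vishnoi [23].) For arbitrary matroids of rank $s$, the closest earlier work is that of Anari, Oveis Gharan, and Vinzant [2]. They bound the number of common bases by entropy, to within a factor $2^{O(s)}$, without the sharp constant and without terms for the room above $x$. The randomized algorithms of [5] and [19] address the different question of estimating that number for a given pair.

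The second-derivative argument in V, which takes the trace of the Hessian of an entropy defect against a covariance matrix, comes from the paper [18] on perfect matchings. Together with the usual estimate of the dimension of a face, it would already give (6) for $y^1=y^2=x$. What is added here is the vectors $y^p$, and the device of IV, which lets them and the matroids themselves vary with $x$.

## III

(13) Let $g(w)=\sum_a g_aw^a$ be a polynomial with non-negative coefficients. Let $N(g)$ be the convex hull of its *support*, $\{a:g_a>0\}$. Let
$$h_g(x)=\log\inf_{w>0}\ g(w)/w^x .$$
For $x\in N(g)$, let $T_g(x)$ be the space of vectors $v$ such that $x\pm\delta v\in N(g)$ for some $\delta>0$.

(14) **Theorem.** *(a) The function $h_g$ is finite exactly on $N(g)$, and is continuous there. For $x\in N(g)$, $h_g(x)$ is the maximum of $\sum_a\mu(a)\log(g_a/\mu(a))$ over the distributions $\mu$ on the support of $g$ which have mean $x$.*

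*(b) Let $T=T_g(x)$. The covariance matrix $C$ of the maximizing $\mu$ has range $T$, and so is a positive definite operator on $T$. The restriction of $h_g$ to $x+T$ is smooth near $x$, and its Hessian at $x$ is $-C^{-1}$. If $T=\{0\}$, then $x$ is in the support and $h_g(x)=\log g_x$.*

(This is the standard duality of exponential families [24, Section 3], applied to the terms of $g$ in the smallest face of $N(g)$ containing $x$. As for continuity, $h_g$ is upper semicontinuous because it is an infimum of affine functions, and lower semicontinuous because it is concave on a polytope [20, Theorem 10.2].)

(15) Given an integral polymatroid $P$ and a positive integer vector $u$, replace each $j\in E$ by $u_j$ copies. Call a set of copies independent when its vector of multiplicities is in $P$. This defines a matroid $\tilde M$ (Helgason [16]).

For $0\le y\le u$, let $\tilde y$ have the value $y_j/u_j$ on each copy of $j$. If also $y\in P$, then $\tilde y\in P(\tilde M)$. Indeed, by (2), $y$ is the mean of a random integer point $a\in P$ with $a\le u$, and we may then choose $a_j$ copies of each $j$ uniformly at random. By homogeneity, $m(\tilde x,\tilde y)=m(x,y)$.

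## IV

(16) A *frame* $(M,\Pi)$ is a matroid $M$ on $E$, together with a partition $\Pi$ of $E$ into non-empty *blocks*, such that $M$ is the direct sum of its restrictions to the blocks. Any matroid, with the single block $E$, is a frame. Let $\rho_R$ denote the rank of block $R$.

A vector $y\ge0$ is in $B(M)$ iff, for every block $R$, we have $y(R)=\rho_R$ and $y(A)\le r(A)$ for every $A\subseteq R$. Call the frame *reduced at* $y\in B(M)$ when $y(A)<r(A)$ for every non-empty proper subset $A$ of a block.

In that case $0<y_j<1$ on each block $R$ with more than one element, since $y_j<r(\{j\})\le 1$ and $y(R-\{j\})<\rho_R$.

(17) Suppose that the frame is not reduced at $y$, say $y(A)=r(A)$ where $A$ is a non-empty proper subset of block $R$. We *split* the frame by replacing $R$ with the blocks $A$ and $R-A$, and replacing $M|R$ with the direct sum of $M|A$ and the contraction $(M|R)/A$.

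The ranks of the two new blocks sum to $\rho_R$. Every independent set of the new matroid $M'$ is independent in $M$. Furthermore $y\in B(M')$, since for $S\subseteq R-A$,
$$y(S)=y(S\cup A)-r(A)\le r(S\cup A)-r(A).$$

(18) Given a frame and $x\in P(M)$, call a block *full* when $x(R)=\rho_R$. Let
$$V=\{v: v_j=0\text{ whenever }x_j=0,\text{ and }v(R)=0\text{ for every full block }R\},$$
$$m_\Pi(x)=\sum_{R\in\Pi}\big(\rho_R-x(R)\big)\log\frac{\rho_R}{\rho_R-x(R)},$$
where a full block contributes $0$.

(19) **Theorem.** *Let $x\ge0$. Suppose that $y$ maximizes $m(x,y)$ subject to $x\le y\in B(M)$, and that the frame is reduced at $y$. Then:*

*(a) On each block $R$ with $x(R)>0$, we have $y_j=\rho_Rx_j/x(R)$.*

*(b) The set $\{j:0<x_j<1\}$ is a union of blocks, and each $j$ with $x_j=1$ forms a full block by itself.*

*(c) For every $x'\in x+V$ sufficiently near $x$, there is a $y'\in B(M)$ such that $0\le x'\le y'$ and $m(x',y')=m_\Pi(x')$. In particular $x'\in P(M)$. For $x'=x$ one can take $y'=y$.*

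Proof: Statement (a) is clear when $|R|=1$. Otherwise $y>0$ on $R$. Let $y^*$ equal $\rho_Rx/x(R)$ on $R$, and equal $y$ elsewhere. Then $y^*\ge x$, because $x(R)\le\rho_R$. By Jensen's inequality,
$$\sum_{j\in R}y_j\varphi(x_j/y_j)\le\rho_R\,\varphi\big(x(R)/\rho_R\big),$$
and the inequality is strict unless $y=y^*$. The right side is the contribution of $R$ to $m(x,y^*)$.

Thus, if $y\ne y^*$, concavity shows that any small step from $y$ toward $y^*$ increases $m$. Such a step stays above $x$, and it stays in $B(M)$ because the frame is reduced. This contradiction proves (a).

By (a) and (16), on a block with more than one element either $x$ vanishes or $0<x_j\le y_j<1$ throughout. This gives (b).

For (c), let $y'=\rho_Rx'/x'(R)$ on each block with $x(R)>0$, and let $y'=y$ on the other blocks, where $x'$ vanishes. For $x'\in x+V$ near $x$ we have $x'\ge0$ and $x'(R)\le\rho_R$ for every $R$, and so $x'\le y'$. By (a), $y'$ is near $y$, and it has the same sum on every block. Since the frame is reduced, $y'\in B(M)$. Substitution gives $m(x',y')=m_\Pi(x')$.

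(Bases which are blockwise proportional to a given vector are familiar from Fujishige [13].)

## V

In this section we prove (6), and then (5) and (7).

(20) Given $M_1$ and $M_2$, let $g$ be the sum of $w^J$ over their common independent sets $J$. By (2), $N(g)=P(M_1)\cap P(M_2)$. By (14a), $h_g(x)$ is the largest entropy of a distribution on these sets with mean $x$. We must show that
$$G=h_g(x)-\Phi(x)-m(x,y^1)-m(x,y^2)\ \ge\ 0 .$$
Since $m$ is non-decreasing in $y$, it is enough to treat $y^p\in B(M_p)$.

(21) Fix $\varepsilon>0$. Minimize $G-\varepsilon\|x\|^2$ over *all* pairs of frames $(M_1,\Pi_1)$, $(M_2,\Pi_2)$ on $E$, and all vectors with $0\le x\le y^p\in B(M_p)$. There are finitely many pairs of frames, and for each pair the function is continuous on a compact set. So the minimum is attained. Among the minimizers, choose one with $|\Pi_1|+|\Pi_2|$ largest.

Splitting a frame as in (17) does not increase $h_g(x)$, and it leaves the other terms as they are. Hence each frame is reduced at its $y^p$. Also, each $y^p$ maximizes $m(x,\cdot)$. Thus (19) applies to both frames. Let $V_1$ and $V_2$ be their spaces (18).

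Let $T=T_g(x)$. We have $T\subseteq V_1\cap V_2$, because the inequalities $x_j\ge0$ and $x(R)\le\rho_R$ are valid on $N(g)$. The reverse inclusion follows from (19c). Again by (19c), $x$ is a local minimum, on $x+T$, of

(22) $\qquad h_g-\Phi-m_{\Pi_1}-m_{\Pi_2}-\varepsilon\|\cdot\|^2 .$

This function is smooth on $x+T$ near $x$, since the coordinates which equal $0$ or $1$ at $x$, and the sums over full blocks, are constant there.

(23) Let $E'=\{j:0<x_j<1\}$. List the blocks of $\Pi_1$ inside $E'$, and then those of $\Pi_2$ inside $E'$. Let $\mathcal F$ be the sublist of full blocks, and let $\mathcal O$ be the rest. By (19b),
$$\sum_{R\in\mathcal F}x(R)+\sum_{R\in\mathcal O}x(R)=2x(E').$$
The space $T$ consists of the vectors supported on $E'$ which sum to zero on each member of $\mathcal F$. For each such member, $x(R)$ is a positive integer. Therefore
$$\dim T\ \ge\ |E'|-|\mathcal F|\ \ge\ |E'|-\sum_{R\in\mathcal F}x(R).$$

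(24) Let $a$ be a random common independent set with the maximizing distribution of (14), and let $C$ be its covariance matrix. For each term of (22), we compute the trace on $T$ of $C$ times the Hessian of that term at $x$.

(a) For $h_g$ it is $-\dim T$, by (14b).

(b) The second derivative of $-\Phi$ in a coordinate $j\in E'$ is $(1-2x_j)/(x_j(1-x_j))$, and $C_{jj}=x_j(1-x_j)$. So for $-\Phi$ it is $|E'|-2x(E')$.

(c) For $-m_{\Pi_1}-m_{\Pi_2}$ it is
$$\sum_{R\in\mathcal O}\frac{\operatorname{Var}a(R)}{\rho_R-x(R)} .$$
Since $0\le a(R)\le\rho_R$, we have $\operatorname{Var}a(R)\le\rho_Rx(R)-x(R)^2$. So the sum is at most $\sum_{R\in\mathcal O}x(R)$.

(d) For the last term it is $-2\varepsilon\sum_jx_j(1-x_j)$.

By (23), the sum of (a), (b), and (c) is at most $0$. The sum of all four is at least $0$, because $C$ and the Hessian at a local minimum are both positive semidefinite. Hence (d) is $0$, and $x$ is a 0–1 vector.

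For a 0–1 vector $x$, every term of $G$ vanishes. So the minimum in (21) is at least $-\varepsilon|E|$, and consequently $G\ge-\varepsilon|E|$ everywhere. Letting $\varepsilon\to0$ proves (6).

(25) Suppose that every $u_j=1$, and that $\mu$ is a distribution on 0–1 vectors with mean $x$. Then $D(\mu\|\beta)$ equals $\Phi(x)+2m(x,u)$ minus the entropy of $\mu$. Thus (6) gives (5) for matroid polyhedra with this $u$.

In general, apply that case to the matroids $\tilde M_p$ and the vectors $\tilde x$ and $\tilde y^p$ of (15). Then map each set of copies to its vector of multiplicities. The map carries independent rounding of $\tilde x$ to $\beta$, and carries common independent sets into $P_1\cap P_2$. By (3), this proves (5).

(26) To get (7), take $y^1=y^2=x/\theta$ and let every $u_j\to\infty$. The distributions $\mu$ live on a fixed finite set, so a subsequence converges. Meanwhile $\beta$ tends to the Poisson distribution, and $m(x,u)$ tends to $x(E)$. The bracket in (7) equals $\sum_{i\ge1}\theta^i/(i(i+1))$, which is at most $\theta$.

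## VI

For (10) and (8) we use *Lorentzian* polynomials. They are a class of homogeneous polynomials with non-negative coefficients, in which we include $0$. Only the properties in (27) are needed.

A set is called *M-convex* when it is non-empty and consists of the integer points of an integral polymatroid which have a given coordinate sum. It is standard that, for an integer vector $c$, the image of an M-convex set under $a\mapsto c-a$ is M-convex provided that it is non-negative.

(27) **Theorem** (Brändén and Huh [3]). *(a) Non-negative constants and linear forms are Lorentzian. The class is closed under products, under derivatives in non-negative directions, and under substitution of non-negative linear forms, possibly zero, for the variables.*

*(b) The support of a non-zero Lorentzian polynomial is M-convex. For any M-convex set $S$, the polynomial $\sum_{a\in S}w^a/a!$ is Lorentzian.*

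*(c) If $\sum_i\binom ni b_i\xi^i\eta^{n-i}$ is Lorentzian, then the sequence $b_i$ is log-concave and has no internal zeros.*

(28) **Theorem** (Gurvits [14]). *If $\Psi(\xi,\eta)$ is Lorentzian of degree $n=k+l$, then its coefficient of $\xi^k\eta^l$ is at least*
$$\frac{\gamma_n}{\gamma_k\gamma_l}\ \inf_{\xi,\eta>0}\frac{\Psi(\xi,\eta)}{\xi^k\eta^l}.$$

Proof: Write $\Psi$ as in (27c). We may assume $n>0$. If $b_k=0$, then the non-zero $b_i$ all lie on one side of $k$, and the infimum is $0$. Otherwise, by log-concavity, there is a $\lambda>0$ such that $b_i\le b_k\lambda^{i-k}$ for every $i$. Then $\Psi\le b_k\lambda^{-k}(\lambda\xi+\eta)^n$. Let $(\lambda\xi,\eta)$ tend to $(k/n,l/n)$.

(29) Fix a Lorentzian polynomial $g$ of degree $t$, and an integer $s\ge t$. Let $x\in N(g)$. Let $\Pi$ be any partition of $E$ whose blocks carry integers $\rho_R\ge x(R)$ with sum $s$. Put $d_R=\rho_R-x(R)$, and
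$$q_\Pi(w)=\sum_a g_aw^a\prod_{R\in\Pi}\frac1{(\rho_R-a(R))!},$$
$$\Lambda_\Pi(x)=h_{q_\Pi}(x)+\sum_{R\in\Pi}\big[d_R\log d_R+\log\gamma_{\rho_R}\big].$$
Terms having some $a(R)>\rho_R$ are omitted from $q_\Pi$. For the partition with a single block,

(30) $\qquad\Lambda_{\{E\}}(x)=h_g(x)+\log(\gamma_s/\gamma_{s-t}).$

(31) **Theorem.** *Let $\Pi'$ be obtained from $\Pi$ by dividing a block $R$ into blocks $A$ and $B$, which carry integers $\rho_A\ge x(A)$ and $\rho_B\ge x(B)$ with sum $\rho_R$. Then $\Lambda_{\Pi'}(x)\ge\Lambda_\Pi(x)$.*

Proof: Fix $w>0$. In $g(w)$, multiply the variables of $A$ by $\xi$, those of $B$ by $\eta$, and those of each other block $Q$ by a new variable $\zeta_Q$. Multiply the result by
$$\Big(\xi+\eta+\sum_Q\zeta_Q\Big)^{s-t}\Big/(s-t)!,$$
and let $\Psi(\xi,\eta)$ be the coefficient of $\prod_Q\zeta_Q^{\rho_Q}$. By (27a), $\Psi$ is Lorentzian of degree $\rho_R$. Explicitly,
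$$\Psi(\xi,\eta)=\sum_ag_aw^a\,\xi^{a(A)}\eta^{a(B)}\,\frac{(\xi+\eta)^{\rho_R-a(R)}}{(\rho_R-a(R))!}\prod_{Q\ne R}\frac1{(\rho_Q-a(Q))!}.$$
Its coefficient of $\xi^{\rho_A}\eta^{\rho_B}$ is $q_{\Pi'}(w)$.

On the other hand, $\Psi=(\xi+\eta)^{\rho_R}q_\Pi(w')$, where $w'$ is obtained by multiplying $w$ by $\xi/(\xi+\eta)$ on $A$ and by $\eta/(\xi+\eta)$ on $B$. So, by (13),
$$\Psi(\xi,\eta)\ \ge\ e^{h_{q_\Pi}(x)}\,w^x\,\xi^{x(A)}\eta^{x(B)}(\xi+\eta)^{d_R}.$$
Since $d_R=d_A+d_B$, the weighted arithmetic-geometric mean inequality gives
$$(\xi+\eta)^{d_R}\ \ge\ \frac{d_R^{\,d_R}}{d_A^{\,d_A}d_B^{\,d_B}}\ \xi^{d_A}\eta^{d_B}.$$
Hence, by (28),
$$\frac{q_{\Pi'}(w)}{w^x}\ \ge\ \frac{\gamma_{\rho_R}}{\gamma_{\rho_A}\gamma_{\rho_B}}\cdot\frac{d_R^{\,d_R}}{d_A^{\,d_A}d_B^{\,d_B}}\cdot e^{h_{q_\Pi}(x)} .$$
Taking the infimum over $w$ proves the theorem.

(Raising the degree by a power of a linear form is the device used for partial matchings by Friedland and Gurvits [11].)

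(32) Every partition as in (29) is reached from $\{E\}$ by such divisions. Thus, by (30) and (31), $\Lambda_\Pi(x)$ is finite, and $x\in N(q_\Pi)$.

## VII

For a polynomial $g$ and a polymatroid $P$, let $g|P$ be the sum of those terms of $g$ whose exponents lie in $P$.

(33) **Theorem.** *Let $g$ be Lorentzian, and let $P$ be an integral polymatroid. Let $x\in N(g)$ and $x\le y\in P$, where $y(E)$ is an integer. Then*
$$h_{g|P}(x)\ \ge\ h_g(x)-\kappa(x,y).$$

The proof occupies (34)–(37). Let $t=x(E)$, which is the degree of $g$, and let $s=y(E)$.

(34) It is enough to treat matroid polyhedra. To see this, choose a positive integer vector $u\ge y$ and use (15). Let $\tilde g$ be obtained from $g$ by substituting, for each $w_j$, the average of the variables of the copies of $j$. Then $\tilde g$ is Lorentzian, and $h_{\tilde g}(\tilde x)\ge h_g(x)$ by the arithmetic-geometric mean inequality.

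When every copy of $j$ is given the value $w_j$, the polynomial $\tilde g|P(\tilde M)$ is at most $(g|P)(w)$. Hence $h_{g|P}(x)\ge h_{\tilde g|P(\tilde M)}(\tilde x)$. Finally, $\kappa(\tilde x,\tilde y)=\kappa(x,y)$.

So let $P=P(M)$. By truncating $M$, we may assume that it has rank $s$ and that $y\in B(M)$. Write $g_M$ for $g|P(M)$. By (27b), $N(g)$ is the face of maximum coordinate sum of an integral polymatroid, and its integer points form the support of $g$. Thus (2) implies

(35) $\qquad N(g_M)=N(g)\cap P(M).$

(36) For any frame $(M,\Pi)$ of rank $s$, any $x\in N(g)$, and any $y$ with $x\le y\in B(M)$, let
$$G=h_{g_M}(x)-\Lambda_\Pi(x)-m(x,y),$$
where the integers $\rho_R$ are the ranks of the blocks. In view of (30), it suffices to prove that $G\ge0$.

By (32), (35), and (14a), $G$ is finite and continuous for each frame. Fix $\varepsilon>0$, and minimize $G-\varepsilon\|x\|^2$ over all such frames and vectors, keeping $g$ and $s$ fixed. Choose a minimizer with $|\Pi|$ largest.

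Splitting the frame does not increase $h_{g_M}(x)$, and by (31) it does not decrease $\Lambda_\Pi(x)$. Hence the frame is reduced at $y$. Also $y$ maximizes $m(x,\cdot)$, and so (19) applies.

(37) We claim that $T_{g_M}(x)=T_{q_\Pi}(x)$. The first space is contained in the second, because the support of $g_M$ is contained in that of $q_\Pi$.

Conversely, let $v\in T_{q_\Pi}(x)$. The inequalities $x_j\ge0$ and $x(R)\le\rho_R$ are valid on $N(q_\Pi)$, and so $v\in V$. For small $\delta$, the points $x\pm\delta v$ lie in $N(q_\Pi)\subseteq N(g)$, and by (19c) they lie in $P(M)$. Now (35) proves the claim. Call the common space $T$.

From the definitions, for $x'\in x+T$ near $x$,
$$\Lambda_\Pi(x')+m_\Pi(x')=h_{q_\Pi}(x')+\ell(x'),\qquad \ell(x')=\sum_{R:\,\rho_R>0}\big[\log\rho_R!-x'(R)\log\rho_R\big].$$
The function $\ell$ is affine. By (19c), $x$ is a local minimum on $x+T$ of
$$h_{g_M}-h_{q_\Pi}-\ell-\varepsilon\|\cdot\|^2 .$$

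Suppose that $T\ne\{0\}$. Let $C_1$ and $C_2$ be the covariance matrices given by (14b) for $g_M$ and $q_\Pi$. Then $C_2^{-1}-C_1^{-1}-2\varepsilon I$ is positive semidefinite on $T$. Inversion reverses the order of positive definite operators, so $C_1-C_2$ is positive definite on $T$, and $\operatorname{tr}C_1>\operatorname{tr}C_2$.

However, $\operatorname{tr}C_1=\sum_j(x_j-x_j^2)$, since the first distribution is on 0–1 vectors. The second is on integer vectors, for which $a_j^2\ge a_j$, and so $\operatorname{tr}C_2\ge\sum_j(x_j-x_j^2)$. This is a contradiction.

Thus $T=\{0\}$. By (14b), $x$ is a 0–1 vector in the supports of both polynomials, and
$$G=h_{g_M}(x)-h_{q_\Pi}(x)-\ell(x)=\sum_{R:\,\rho_R>0}\log\frac{(\rho_R-x(R))!\ \rho_R^{\,x(R)}}{\rho_R!}\ \ge\ 0 .$$
So the minimum in (36) is at least $-\varepsilon|E|$. Letting $\varepsilon\to0$ proves (33).

(38) To get (10), let $g^0=(\sum_j w_j)^t/t!$, let $g^1=g^0|P_1$, and let $g^2=g^1|P_2$. By (33), $h_{g^1}(x)\ge h_{g^0}(x)-\kappa(x,y^1)$, and in particular $x\in N(g^1)$. By (27b), $g^1$ is Lorentzian. So (33) applies a second time, and
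$$h_{g^2}(x)\ \ge\ h_{g^0}(x)-\kappa(x,y^1)-\kappa(x,y^2).$$
We have $h_{g^0}(x)=\log\big(t^t/(t!\,x^x)\big)$ and $\nu(a)=t!\,x^a/(a!\,t^t)$. Hence the distribution $\mu$ which attains the maximum in (14a) for $g^2$ satisfies $D(\mu\|\nu)=h_{g^0}(x)-h_{g^2}(x)$. This proves (10).

## VIII

It remains to prove (8). Let $I_i$ be the number of common independent sets of cardinality $i$, and let $n=|E|=ks$. The vector with every coordinate $1/k$ is in both $B(M_1)$ and $B(M_2)$. So, by (2), $I_i>0$ for $0\le i\le s$.

(39) The sequence $I_i$ is log-concave. Indeed, the vectors $(J,\,n-|J|)$, with $J$ independent in $M_p$, are the integer points of sum $n$ in $P(M_p)\times[0,n]$. Thus, by (27b) and the remark preceding (27), the polynomials
$$\sum_{J\text{ independent in }M_1}w^J\frac{\xi^{\,n-|J|}}{(n-|J|)!}\qquad\text{and}\qquad\sum_{J\text{ independent in }M_2}z^{E-J}\frac{\eta^{|J|}}{|J|!}$$
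are Lorentzian. Apply $\prod_j(\partial/\partial w_j+\partial/\partial z_j)$ to their product, and set $w=z=0$. The result is $\sum_iI_i\,\xi^{n-i}\eta^i/((n-i)!\,i!)$, to which (27c) applies.

(This operator is used in [2]. On log-concavity for matroid intersection see also Schweitzer [22]. The geometric-series estimate in (40) is as in [4].)

(40) Apply (6) with every $x_j=\theta/k$ and every $y^p_j=1/k$. We get a distribution whose mean cardinality is $t$ and whose entropy is at least $\log W$, where
$$W=(k/\theta)^t\,(1-\theta/k)^{ks-t}\,(1-\theta)^{-2(s-t)},$$
a factor with exponent $0$ being $1$.

Let $b=\binom st\theta^t(1-\theta)^{s-t}$. The bound asserted in (8) is $b^2W$. If $t=0$ or $t=s$, then $b=1$ and the distribution is supported on sets of cardinality $t$, so the bound holds. Assume then that $c=\min(t,s-t)\ge1$.

By (39), there is a $\lambda>0$ such that $I_i\le I_t\lambda^{i-t}$ for every $i$. Use (14a), and give every variable in (13) the value $z/\lambda$, where $z>0$. This yields
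$$W\le\sum_{i=0}^sI_i\,(z/\lambda)^{i-t}\le I_t\sum_{i=0}^sz^{i-t}.$$
Take $z=c/(c+1)$ if $c=t$, and $z=(c+1)/c$ otherwise. Summing the geometric series,
$$W\ \le\ I_t\,(c+1)(1+1/c)^c\ \le\ I_t\,(3c+1).$$
The last inequality is checked directly for $c\le6$, and follows from $e(c+1)\le3c+1$ for $c\ge7$.

(41) We have $b=\gamma_s/(\gamma_c\gamma_{s-c})$. The ratio $\gamma_{i+1}/\gamma_i=(1+1/i)^{-i}$ decreases with $i$, and $s\ge2c$. Hence
$$b\ \le\ \frac{\gamma_{2c}}{\gamma_c^2}=\binom{2c}{c}4^{-c}\ \le\ (3c+1)^{-1/2}.$$
The last inequality is an equality for $c=1$, and follows by induction from $(2c+1)^2(3c+4)\le(2c+2)^2(3c+1)$. Combining this with (40), we get $I_t\ge b^2W$.

(42) For the second assertion of (8), let each $M_p$ be given by a partition of $E$ into $s$ classes of cardinality $k$, an independent set having at most one element in each class. Choose the second partition uniformly at random. The expected value of $I_t$ is
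$$\Big[\binom st k^t\Big]^2\Big/\binom{ks}{t}.$$
Its ratio to the bound in (8) is the reciprocal of $\binom{ks}{t}(\theta/k)^t(1-\theta/k)^{ks-t}$. The latter is the largest of the $ks+1$ probabilities of a binomial distribution with mean $t$. So the ratio is at most $ks+1$, and the proof of (8) is complete.

(43) The charge $\kappa(x,y^p)$ in (10) depends on $P_p$ only through the point $y^p$. The exact cost of $P_p$ alone is the least value of $D(\mu\|\nu)$ over the distributions $\mu$ with mean $x$ on its integer points, and this can be smaller. We do not know whether (10) remains true with the two exact costs in place of the two charges.
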